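# Collaborative Distributed Testing Against Composite Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians observe the components $X^n$ and $Y^n$ of a memoryless process on finite alphabets and exchange messages at total rate $R$. They must accept a given law $P$ and reject every law in a set $\mathcal Q$. The optimal Type II error exponent is determined in single-letter form, for every $P$, every $R>0$ and every number of messages, whenever $\mathcal Q$ contains the product of the marginals of $P$. The other members of $\mathcal Q$ are arbitrary, so the result covers goodness-of-fit tests and one-sided tests of dependence. The least rate that supports an exponent $E$ equals a single-letter information cost plus exactly $E$. Strong unfeasibility holds even if the number of messages grows with $n$. Three consequences are derived. The unidirectional problem is solved for a new class of simple alternatives. The rate needed to match the centralized goodness-of-fit test is found. Finally, when leakage is constrained instead of rate, the exponent is determined for all hypotheses.

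## 1. Introduction

In a hypothesis testing (HT) problem with a composite alternative, $n$ independent samples are used to decide whether their law is $P$ or belongs to a set $\mathcal Q$. The probability of rejecting $P$ (Type I) is held below $\epsilon$, and the largest probability of accepting it under a member of $\mathcal Q$ (Type II) is minimized. When all data are at one location, the latter decays with exponent $\inf_{Q\in\mathcal Q}D(P\|Q)$ for every $0<\epsilon<1$ [4, 6].

Suppose now that each sample is a pair $(X,Y)$, that node $A$ sees $X^n$ and node $B$ sees $Y^n$, and that the nodes may converse at total rate $R$. Katz, Piantanida and Debbah [8] studied this model for a single alternative $Q$. They showed that any interactive protocol $U$ acting on one sample yields a feasible exponent $D_U(Q)$ at rate $I(U;XY)$. At positive rates they had a matching bound only for one round of testing against independence. They also conjectured that interaction makes the optimal exponent depend on $\epsilon$.

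We start from the observation that an alternative of statistical interest usually includes independence. For example, a test of "the correlation is $0.8$" against "the correlation is at most $0.5$" must reject independent data. This one feature is enough to solve the problem. If $P_XP_Y\in\mathcal Q$, then whatever else $\mathcal Q$ contains, the optimal exponent is

$$
\sup_U\ \min\Big\{\inf_{Q\in\mathcal Q}D_U(Q),\ \ R-I(U;X|Y)-I(U;Y|X)\Big\},\qquad \forall\,0<\epsilon<1. \tag{1}
$$

The rate therefore splits into two parts. The first lets the nodes agree on a description $U^n$ when $P$ is true. The second, equal to the exponent, verifies that they do agree. The functional of [8] turns out to be the right one, but its rate can be lowered, and the conjectured dependence on $\epsilon$ is absent throughout this class. The rate-constrained problem with one arbitrary alternative is not settled here.

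Section 2 gives the model. Section 3 proves a feasible exponent and Section 4 an unfeasibility bound, both for arbitrary $\mathcal Q$. Section 5 combines them into the main theorem. Section 6 treats simple alternatives with unidirectional communication, Section 7 goodness of fit, and Section 8 a constraint on leakage.

### 1.1. Summary of related works

Ahlswede and Csiszár [1] solved unidirectional testing against independence. Han [5] gave a feasible exponent for general hypotheses, and Shimokawa, Han and Amari [15] improved it by binning. Binning is optimal against conditional independence, as shown by Rahman and Wagner [11], but the exponent of [15] is not optimal in general [9, 18]. Shalaby and Papamarcou [14] treated zero rate, including composite hypotheses. Interactive testing against independence is due to Xiang and Kim [20, 21].

The closest recent work is that of Wu and Watanabe [19], who solve the unidirectional problem when $P$ is a product, together with some related cases. They also prove that for one message and one alternative the exponent is at most $\max\{D_U(Q):I(U;X|Y)\le R\}$, a bound that they credit to concurrent work (their reference [7]). That bound does not account for verification and is not tight in general. We know of no earlier single-letter solution at positive rates that allows both an arbitrary $P$ and arbitrary laws in the alternative, even with one message.

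Several tools are borrowed. Lemma 1(a) carries the coupling method of [19] over to interactive codes, using Kaspi's conditional independence property [7]. Conditioning on success in order to obtain strong unfeasibility follows Tyagi and Watanabe [17]; see also [3]. Running a protocol at its internal information cost is known from [2, 7, 10], and comparing strings by a hash is classical. The new step is to show that the cost of this comparison is unavoidable, and that it adds to the information cost of a single protocol which bounds the exponents against all alternatives at once.

## 2. Statistical Model and Preliminaries

### 2.1. Notation

Logarithms are natural. The alphabets $\mathcal X,\mathcal Y$ are finite, with at least two letters each. The law $P$ on $\mathcal X\times\mathcal Y$ has positive marginals, but $P$ and the alternatives may have zero entries. We write $\Pi=P_XP_Y$, $X^i=(X_1,\dots,X_i)$ and $Y_i^n=(Y_i,\dots,Y_n)$. A *rectangle* is a set $\mathcal C\times\mathcal F\subset\mathcal X^n\times\mathcal Y^n$. Distances between laws are in $\ell_1$. Standard estimates for types [4, Chapter 2] are used without comment.

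Let $\Delta$ be the simplex of laws $\mu\ll P$. For $\mu\in\Delta$ put

$$
\begin{aligned}
d_Q(\mu)&=\min\{D(\gamma\|Q):\gamma_X=\mu_X,\ \gamma_Y=\mu_Y\},\\
\varphi_Q(\mu)&=d_Q(\mu)-D(\mu\|P),\\
\iota(\mu)&=2D(\mu\|P)-D(\mu_X\|P_X)-D(\mu_Y\|P_Y).
\end{aligned}
$$

The function $\iota$ is continuous and nonnegative. If $P\ll Q$, then $\varphi_Q$ is continuous as well (Lemma 4 in Appendix A).

### 2.2. Statistical model and problem statement

The pairs $(X_i,Y_i)$ are i.i.d., with law $P$ under $H_0$ and with an unknown law $Q\in\mathcal Q$ under $H_1$. The nonempty set $\mathcal Q$ is taken to be closed, which does not affect the worst-case error.

**Definition 1 ($K$-message collaborative HT).** A code consists of messages

$$
M_k=f_k(X^n,M^{k-1})\ \ (k\text{ odd}),\qquad M_k=f_k(Y^n,M^{k-1})\ \ (k\text{ even}),\qquad 1\le k\le K,
$$

and a decision, made by the receiver of $M_K$ from its own data and the transcript $T=M^K$. It has rate at most $R$ if $\sum_k\log|f_k|\le nR$, where $|f_k|$ is the size of the range. Let $\mathcal A_n$ be the set of $(x^n,y^n)$ on which $H_0$ is declared, and put

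$$
\beta_n(R,\epsilon\,|K)=\min\ \max_{Q\in\mathcal Q}Q^n(\mathcal A_n).
$$

The minimum is over codes of rate at most $R$ with $\alpha_n=1-P^n(\mathcal A_n)\le\epsilon$. The value $K=\infty$ allows any finite number of messages, which may depend on $n$.

Thus $K=1$ is unidirectional communication, and one round in [8] is two messages here.

**Definition 2 (Single-letter protocols).** The set $\mathscr S_K$ consists of the finite-valued $U=(U_1,\dots,U_K)$ generated from $(X,Y)\sim P$ by a kernel

$$
W(u|x,y)=\prod_{k\text{ odd}}W_k(u_k|x,u^{k-1})\prod_{k\text{ even}}W_k(u_k|y,u^{k-1}),
$$

and $\mathscr S_\infty=\bigcup_K\mathscr S_K$. For such $U$ let

$$
\begin{aligned}
L(U)&=I(U;X|Y)+I(U;Y|X),\\
D_U(Q)&=\min\{D(\tilde P_{UXY}\|QW):\tilde P_{UX}=P_{UX},\ \tilde P_{UY}=P_{UY}\}.
\end{aligned}
$$

The second quantity is the exponent of [5, 8]. In terms of the posteriors $\mu_u=P_{XY|U=u}$, Lemma 3 gives

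$$
L(U)=\mathbb E\,\iota(\mu_U),\qquad D_U(Q)=\mathbb E\,\varphi_Q(\mu_U). \tag{2}
$$

Let $\mathscr R_K$ be the weak closure of the set of laws of $\mu_U$, $U\in\mathscr S_K$. It is a compact set of probability measures on $\Delta$. Finally, put $D_U(\mathcal Q)=\inf_{Q\in\mathcal Q}D_U(Q)$ and $d_{\mathcal Q}=\min_{Q\in\mathcal Q}d_Q(P)$, and for $R>0$ define

$$
\begin{aligned}
F_K(R)&=\sup_{U\in\mathscr S_K:\,L(U)<R}\ \min\{D_U(\mathcal Q),\ d_{\mathcal Q}+R-L(U)\},\\
G_K(R)&=\sup_{U\in\mathscr S_K:\,L(U)<R}\ D_U(\mathcal Q).
\end{aligned}
$$

## 3. Collaborative Hypothesis Testing with Verification

We first construct one test that works against all members of $\mathcal Q$.

**Proposition 1 (Sufficient conditions).** *For every $\mathcal Q$, $K\le\infty$, $R>0$ and $0<\epsilon<1$,*

$$
\liminf_{n\to\infty}-\frac1n\log\beta_n(R,\epsilon\,|K)\ge F_K(R).
$$

*Proof.* It suffices to treat finite $K$. Fix $U\in\mathscr S_K$ and $\eta,\delta>0$ with $L(U)+(4K+1)\eta<R$. Let $Z_k$ be the letter of the sender of message $k$ and $Z_k'$ that of its receiver. Put

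$$
r_k=I(U_k;Z_k|U^{k-1}),\qquad s_k=I(U_k;Z_k'|U^{k-1}).
$$

The chain rule gives $\sum_kr_k=I(U;XY)$ and $\sum_k(r_k+s_k)=I(U;X)+I(U;Y)$. Hence $\sum_k(r_k-s_k)=L(U)$.

*Codebook generation.* The codebooks form a tree. Below each index string $(j_1,\dots,j_{k-1})$, draw $\lceil e^{n(r_k+2\eta)}\rceil$ independent words from $P^n_{U_k|U^{k-1}}$, given the words along that string. Independently give each word a mark, uniform on $[0,1]$, and a bin, uniform among $\lceil e^{n(r_k-s_k+4\eta)}\rceil$ values. A function $h$, chosen below, maps full index strings to

$$
N_h=\lfloor e^{n(R-L(U)-(4K+1)\eta)}\rfloor
$$

values.

*Encoding and decision mappings.* Each node keeps its own index string and uses the codebook below it. At step $k$, the sender and the receiver evaluate for each word the respective ratios

$$
\lambda=\frac{P^n_{U_k|Z_kU^{k-1}}}{P^n_{U_k|U^{k-1}}},\qquad \lambda'=\frac{P^n_{U_k|Z'_kU^{k-1}}}{P^n_{U_k|U^{k-1}}}.
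$$

The sender selects the first word whose mark is at most $\lambda e^{-n(r_k+\eta)}$ and sends its bin. The receiver selects the unique word in that bin with $\lambda'\ge e^{n(s_k-\eta)}$. A failed search returns the index $1$.

This produces strings $J_A$ and $J_B$. Node $A$ checks that the joint type of $x^n$ and the words along $J_A$ is within $\delta$ of $P_{UX}$. Node $B$ checks $y^n$ and $J_B$ against $P_{UY}$. The last sender appends to $M_K$ the result of its check and the value of $h$ at its string. The hypothesis $H_0$ is declared if both checks succeed and $h(J_A)=h(J_B)$. For large $n$ the rate is at most $R$.

*Analysis of $\alpha_n$ (Type I).* We show by induction on $k$ that, under $P$ and on average over the codebooks, the two strings agree with probability tending to one, and the data and selected words have a law within $o(1)$ of $P^n_{XYU^k}$.

Given the past, the codebook used at step $k$ is fresh. The sender accepts each word with probability $e^{-n(r_k+\eta)}(1-\omega)$, where

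$$
1-\omega=\sum_{\mathbf u}\min\big\{W_k^n(\mathbf u|\cdot),\ e^{n(r_k+\eta)}P^n_{U_k|U^{k-1}}(\mathbf u|\cdot)\big\}.
$$

The law of large numbers and the induction hypothesis give $\mathbb E\,\omega\to0$. So a word is found with probability tending to one. Its law is proportional to the summand above, and is therefore within $2\omega$ of $W_k^n$.

By the law of large numbers again, this word passes the receiver's threshold with probability tending to one. By Markov's inequality, the expected number of words passing that threshold is at most $2e^{n(r_k-s_k+3\eta)}$. Bins are independent of words and marks, so another such word shares the transmitted bin with probability at most $2e^{-n\eta}$. This completes the induction.

Fix codebooks for which, with probability tending to one, $J_A=J_B$ and both checks succeed. Then $\alpha_n\to0$ for every $h$.

*Analysis of $\beta_n$ (Type II).* Split $\mathcal A_n$ into the part $\mathcal G$ where $J_A=J_B$ and the remainder $\mathcal B$.

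On $\mathcal G$, some single string passes both checks. There are $e^{n(I(U;XY)+2K\eta+o(1))}$ strings. A union bound over strings and conditional types gives

$$
\max_{Q\in\mathcal Q}Q^n(\mathcal G)\le\exp\{-n[g(\delta)-I(U;XY)-2K\eta-o(1)]\}. \tag{3}
$$

Here $g(\delta)$ is the minimum of $D(\tilde P_{UXY}\|\tilde P_U\times Q)$ over $Q\in\mathcal Q$ and over $\tilde P$ whose $(U,X)$ and $(U,Y)$ marginals are within $\delta$ of $P_{UX}$ and $P_{UY}$. By compactness, lower semicontinuity and (2), as $\delta\to0$,

$$
g(\delta)\to\min_{Q\in\mathcal Q}\mathbb E\,d_Q(\mu_U)=D_U(\mathcal Q)+I(U;XY).
$$

The strings $J_A,J_B$ do not depend on $h$. If $h$ is uniformly random, each pair $(x^n,y^n)$ therefore lies in $\mathcal B$ with probability at most $1/N_h$. Hence some $h$ satisfies

$$
\sum_{\mathcal T}\frac{|\mathcal B\cap\mathcal T|}{|\mathcal T|}\le\frac{(n+1)^{|\mathcal X||\mathcal Y|}}{N_h},
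$$

where $\mathcal T$ ranges over the joint type classes. Every $Q^n$ is constant on each class, and $\mathcal B$ meets only classes whose marginals are within $\delta$ of $P_X$ and $P_Y$. Thus

$$
\max_{Q\in\mathcal Q}Q^n(\mathcal B)\le(n+1)^{|\mathcal X||\mathcal Y|}N_h^{-1}e^{-ng'(\delta)}, \tag{4}
$$

where $g'(\delta)$ is the minimum of $D(\gamma\|Q)$ over $Q\in\mathcal Q$ and laws $\gamma$ with such marginals. As before, $g'(\delta)\to d_{\mathcal Q}$. Adding (3) and (4) and letting $\delta,\eta\to0$ proves the proposition. ∎

## 4. Unfeasibility with Arbitrarily Many Rounds

Call a set $\mathcal A$ *compatible* with a code if $\mathcal A\cap\{T=t\}$ is a rectangle for every $t$. The acceptance set is compatible, since $\{T=t\}$ is a rectangle and the decision restricts one of its sides. Intersecting with a rectangle preserves compatibility.

**Proposition 2 (Necessary conditions).** *Let $K\le\infty$. Along a sequence of lengths $n\to\infty$, consider $K$-message codes of rate at most $R$ and compatible sets with $P^n(\mathcal A_n)\ge e^{-o(n)}$. Put $e(Q)=\liminf-\frac1n\log Q^n(\mathcal A_n)$. Then one $\rho\in\mathscr R_K$ satisfies both*

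$$
e(Q)\le\int\varphi_Q\,d\rho\quad\text{for all }Q\gg P, \tag{5}
$$

$$
\int\iota\,d\rho+e(\Pi)\le R. \tag{6}
$$

Two lemmas prepare the proof. Throughout, $S_i=(X^{i-1},Y_{i+1}^n)$.

**Lemma 1 (One rectangle).** *Let $\mathcal E=\mathcal C\times\mathcal F$ have $P^n(\mathcal E)>0$, and let $\nu=P^n(\cdot\,|\mathcal E)$. Let $\mu_{i,s}$ be the law of $(X_i,Y_i)$ given $S_i=s$ under $\nu$, and put*

$$
\iota_n(\nu)=2D(\nu\|P^n)-D(\nu_{X^n}\|P_X^n)-D(\nu_{Y^n}\|P_Y^n).
$$

*Then, for every $Q\gg P$,*

$$
\text{(a)}\quad\log\frac{P^n(\mathcal E)}{Q^n(\mathcal E)}\le\sum_{i=1}^n\mathbb E_\nu\,\varphi_Q(\mu_{i,S_i}),
$$

$$
\text{(b)}\quad\sum_{i=1}^n\mathbb E_\nu\,\iota(\mu_{i,S_i})\le\iota_n(\nu)\le\log\frac1{P^n(\mathcal E)}-\log\frac{P^n(\mathcal E)}{\Pi^n(\mathcal E)}.
$$

*Proof.* (a) For each $i$, the mass $\nu(x^n,y^n)$ is proportional to

$$
\Big[1_{\mathcal F}(y^n)\prod_{j<i}P(x_j,y_j)\Big]\Big[1_{\mathcal C}(x^n)\prod_{j\ge i}P(x_j,y_j)\Big].
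$$

So $Y^{i-1}$ and $X_i^n$ are independent given $(X^{i-1},Y_i^n)$. The chain rule then gives

$$
H(X^n,Y^n)=H(Y^n)+\sum_iH(X_i|S_i,Y_i). \tag{7}
$$

Let $\gamma_{i,s}$ attain $d_Q(\mu_{i,s})$. Define a law $\gamma$ by drawing $Y^n\sim\nu_{Y^n}$ and then, for $i=1,\dots,n$, drawing $X_i$ from $\gamma_{i,S_i}(\cdot\,|Y_i)$.

We claim that $(X^i,Y_{i+1}^n)$ has the same law under $\gamma$ and $\nu$ for every $i$. This holds for $i=0$. If it holds for $i-1$, then $(S_i,Y_i)$ has the same law under both. Since $\gamma_{i,s}$ and $\mu_{i,s}$ have the same $Y$-marginal, the $\gamma$-law of $(S_i,X_i,Y_i)$ is $\nu(s)\gamma_{i,s}(x,y)$. Since they also have the same $X$-marginal, the claim follows for $i$.

In particular $\gamma_{X^n}=\nu_{X^n}$, so $\gamma$ is supported on $\mathcal E$. Identity (7) holds for $\gamma$ by construction. Subtracting its two versions gives

$$
H(\gamma)-H(\nu)=\sum_i\mathbb E_\nu[H(\gamma_{i,S_i})-H(\mu_{i,S_i})].
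$$

The functions $\log Q^n$ and $\log P^n$ are sums over coordinates, so

$$
D(\gamma\|Q^n)-D(\nu\|P^n)=\sum_i\mathbb E_\nu\,\varphi_Q(\mu_{i,S_i}).
$$

Now use $D(\gamma\|Q^n)\ge-\log Q^n(\mathcal E)$ and $D(\nu\|P^n)=-\log P^n(\mathcal E)$.

(b) We have

$$
\iota_n(\nu)=D(\nu_{X^n|Y^n}\|P^n_{X|Y}\,|\,\nu_{Y^n})+D(\nu_{Y^n|X^n}\|P^n_{Y|X}\,|\,\nu_{X^n}).
$$

Expand the first term by the chain rule in increasing order of $i$, and the second in decreasing order. By convexity, reducing the conditioning to $(S_i,Y_i)$ and $(S_i,X_i)$, respectively, cannot increase any term. This gives the first inequality. The second follows from $D(\nu_{X^n}\|P_X^n)\ge-\log P_X^n(\mathcal C)$ and $D(\nu_{Y^n}\|P_Y^n)\ge-\log P_Y^n(\mathcal F)$. ∎

Conditioning on acceptance destroys the Markov chains in Definition 2. The next lemma bounds the total damage, independently of the number of messages.

**Lemma 2 (A conditioned code is nearly a protocol).** *Fix a code with $K<\infty$ messages and a set $\mathcal A$ with $\kappa=-\log P^n(\mathcal A)<\infty$. Let $(X^n,Y^n)\sim\nu=P^n(\cdot\,|\mathcal A)$, and let $\tau$ be independent and uniform on $\{1,\dots,n\}$. Put $\hat U_1=(\tau,S_\tau,M_1)$ and $\hat U_k=M_k$ for $k\ge2$. Then some $K$-message kernel $W$ satisfies*

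$$
D(\nu_{X_\tau Y_\tau\hat U}\|PW)\le\kappa/n.
$$

*Proof.* All quantities are computed under $\nu$. Let $W_k$ be the law of $\hat U_k$ given $(X_\tau,\hat U^{k-1})$ for odd $k$, and given $(Y_\tau,\hat U^{k-1})$ for even $k$. Put

$$
v_k=\begin{cases}\sum_iI(M_k;Y_i|M^{k-1},S_i,X_i),&k\text{ odd},\\[2pt] \sum_iI(M_k;X_i|M^{k-1},S_i,Y_i),&k\text{ even}.\end{cases}
$$

The chain rule gives

$$
\begin{aligned}
nD(\nu_{X_\tau Y_\tau\hat U}\|PW)={}&nD(\nu_{X_\tau}\|P_X)\\
&+\sum_i\big[-\mathbb E\log P_{Y|X}(Y_i|X_i)-H(Y_i|S_i,X_i)\big]+\sum_kv_k.
\end{aligned}\tag{8}
$$

For $0\le k\le K$ define

$$
\begin{aligned}
c_k&=\sum_iH(Y_i|M^k,S_i,X_i)-H(Y^n|M^k,X^n)\\
&=\sum_iH(X_i|M^k,S_i,Y_i)-H(X^n|M^k,Y^n).
\end{aligned}
$$

To see that the two expressions agree, sum over $i$ the identity

$$
H(Y_i|M^k,S_i,X_i)-H(X_i|M^k,S_i,Y_i)=H(X^{i-1},Y_i^n|M^k)-H(X^i,Y_{i+1}^n|M^k).
$$

Moreover $c_k\ge0$, because $H(Y^n|M^k,X^n)=\sum_iH(Y_i|M^k,X^n,Y_{i+1}^n)$.

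For odd $k$, the message $M_k$ is a function of $(X^n,M^{k-1})$, so the first expression gives $c_{k-1}-c_k=v_k$. For even $k$, the second expression gives the same relation. Hence $\sum_kv_k=c_0-c_K$.

The middle sum in (8) equals $D(\nu_{Y^n|X^n}\|P^n_{Y|X}\,|\,\nu_{X^n})-c_0$, and the first term is at most $D(\nu_{X^n}\|P_X^n)$. So (8) is at most $D(\nu\|P^n)-c_K\le\kappa$. ∎

*Proof of Proposition 2.* Let $\nu=P^n(\cdot\,|\mathcal A_n)$ and $\kappa_n=-\log P^n(\mathcal A_n)=o(n)$. Let $\hat\mu\in\Delta$ be the conditional law of $(X_\tau,Y_\tau)$ given $\hat U=(\tau,S_\tau,T)$.

Given $T=t$, the law $\nu$ is $P^n$ conditioned on the rectangle $\mathcal E_t=\mathcal A_n\cap\{T=t\}$. The log-sum inequality and the rate constraint give

$$
\sum_t\nu(t)\log\frac{P^n(\mathcal E_t)}{Q^n(\mathcal E_t)}\ge-\log Q^n(\mathcal A_n)-\kappa_n,
$$

$$
\sum_t\nu(t)\log\frac1{P^n(\mathcal E_t)}=H_\nu(T)+\kappa_n\le nR+\kappa_n.
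$$

Averaging Lemma 1 over $t$ therefore yields

$$
-\log Q^n(\mathcal A_n)\le n\,\mathbb E\,\varphi_Q(\hat\mu)+\kappa_n, \tag{9}
$$

$$
n\,\mathbb E\,\iota(\hat\mu)-\log\Pi^n(\mathcal A_n)\le nR+2\kappa_n. \tag{10}
$$

Pass to a subsequence along which the law of $\hat\mu$ converges weakly to some $\rho$. This choice does not involve $Q$. By continuity of $\varphi_Q$ and $\iota$, inequalities (9) and (10) give (5) and (6).

It remains to show that $\rho\in\mathscr R_K$. Let $U\in\mathscr S_K$ be generated from $P$ by the kernel of Lemma 2. By Pinsker's inequality, the laws of $(X_\tau,Y_\tau,\hat U)$ and $(X,Y,U)$ are within $\zeta_n=\sqrt{2\kappa_n/n}\to0$. Hence the laws of $\hat U$ and $U$ are within $\zeta_n$, and the triangle inequality gives $\mathbb E_\nu\|\hat\mu-\mu_{\hat U}\|\le2\zeta_n$. For every continuous $g$ on $\Delta$ it follows that $\mathbb E\,g(\hat\mu)-\mathbb E\,g(\mu_U)\to0$. So the laws of $\mu_U$ also converge to $\rho$. ∎

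## 5. Collaborative Testing Against Composite Alternatives

The two propositions meet when the alternative contains a suitable product law.

**Theorem 1 (Necessary and sufficient conditions for composite alternatives).** *Suppose that $\Pi\in\mathcal Q$, in which case $d_{\mathcal Q}=0$. More generally, suppose that $d_{\mathcal Q}$ is finite and is attained at a product law $Q^*\in\mathcal Q$. Then for every $K\le\infty$ and $R>0$,*

$$
\lim_{n\to\infty}-\frac1n\log\beta_n(R,\epsilon\,|K)=F_K(R),\qquad\forall\,0<\epsilon<1.
$$

*Moreover, for each $E>F_K(R)$ there is $c>0$ such that, for large $n$, every $K$-message code of rate at most $R$ with $\max_{Q\in\mathcal Q}Q^n(\mathcal A_n)\le e^{-nE}$ has $\alpha_n\ge1-e^{-cn}$.*

*Proof.* *Feasibility.* This is Proposition 1.

*Strong unfeasibility.* It suffices to prove the last assertion. If it fails for some $E>F_K(R)$, there are codes, along a sequence of lengths, with

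$$
P^n(\mathcal A_n)\ge e^{-o(n)},\qquad\max_{Q\in\mathcal Q}Q^n(\mathcal A_n)\le e^{-nE}.
$$

Let $\mathcal T_X\times\mathcal T_Y$ be the set of pairs whose marginal types are within $\delta_n$ of $P_X$ and $P_Y$. Choose $\delta_n\to0$ so slowly that its complement has $P^n$-probability at most $P^n(\mathcal A_n)/4$. Then $\mathcal A_n'=\mathcal A_n\cap(\mathcal T_X\times\mathcal T_Y)$ is compatible and has probability $e^{-o(n)}$.

Write $Q^*(x,y)=a(x)b(y)\Pi(x,y)$, so that $d_{\mathcal Q}=-\mathbb E_P\log[a(X)b(Y)]$. Uniformly on $\mathcal T_X\times\mathcal T_Y$,

$$
\prod_ia(x_i)b(y_i)=e^{-n(d_{\mathcal Q}+o(1))}. \tag{11}
$$

The exponents of the sets $\mathcal A'_n$ therefore satisfy

$$
e(\Pi)\ge(E-d_{\mathcal Q})^+,\qquad e(Q)\ge E\quad\text{for all }Q\in\mathcal Q. \tag{12}
$$

Proposition 2 gives $\rho\in\mathscr R_K$ with $\int\iota\,d\rho\le R-(E-d_{\mathcal Q})^+$ and with $\int\varphi_Q\,d\rho\ge E$ for all $Q\in\mathcal Q$ such that $Q\gg P$. By Lemma 5, for each $\eta>0$ some $U\in\mathscr S_K$ has

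$$
L(U)<R,\qquad d_{\mathcal Q}+R-L(U)\ge E-\eta,\qquad D_U(\mathcal Q)\ge E-\eta.
$$

Thus $F_K(R)\ge E$, a contradiction. ∎

**Remark 1.** For $\Pi\in\mathcal Q$ the theorem gives (1). Examples are $\{Q:I_Q(X;Y)\le\theta\}$ and $\{Q:\operatorname{Cov}_Q(X,Y)\le\theta\}$ for $\theta\ge0$, and $\{Q:\|Q-P\|\ge\theta\}$ for $\theta\le\|\Pi-P\|$.

For $\mathcal Q=\{\Pi\}$ one has $D_U(\Pi)=I(U;XY)-L(U)$. Time sharing with a constant protocol then reduces (1) to the known formula $\sup\{D_U(\Pi):I(U;XY)\le R\}$ of [8, 20, 21]. This is the setting of the conjecture in [8, Remark 3], which is therefore false.

**Remark 2.** For finite $K$ and finitely many alternatives $Q\gg P$, Lemma 6 bounds the alphabets of $U$. For a general $\mathcal Q$, the exponent is the infimum of the exponents of its finite subsets containing $Q^*$. Indeed, the conditions imposed on $\rho$ above define closed subsets of the compact set $\mathscr R_K$, so they can all be met if every finite family of them can.

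**Remark 3.** Private or shared randomness does not change the theorem. By Markov's inequality and a union bound over type classes, some realization of a randomized code has $P^n(\mathcal A_n)\ge(1-\epsilon)/2$ and accepts in each class at most a polynomial multiple of the average fraction. Strong unfeasibility applies to this realization.

**Remark 4.** For arbitrary $\mathcal Q$, Proposition 2 and Lemma 5 bound the exponent above by $G_K(R)$. If $P$ is itself a product, this bound is attained. In that case every $s_k$ is zero, so the indices can be sent without bins and the set $\mathcal B$ is empty. For one message and one alternative this is [19, Theorem 1]. Together with Remark 1, it determines the exponent against $\{Q:\|Q-P\|\ge\theta\}$ for every $P$ and all small $\theta$.

## 6. Unidirectional Testing Against Resampled Alternatives

With one message, many other alternatives can take the place of independence. Let $Z$ be the output of a finite channel $V$ with input $Y$, and replace $Y$ by a fresh draw from its posterior given $Z$. The resulting pair has law

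$$
Q_V(x,y)=P_Y(y)\sum_zV(z|y)P_{X|Z}(x|z),
$$

whose marginals are $P_X$ and $P_Y$. Call a law *resampled* if it equals $a(x)b(y)Q_V(x,y)$ for some $V$ and some positive functions $a,b$.

**Theorem 2 (Necessary and sufficient conditions for resampled alternatives).** *For $K=1$, the conclusions of Theorem 1 hold whenever $d_{\mathcal Q}$ is attained at a resampled law $Q^*\in\mathcal Q$. In particular, against a single resampled law $Q$ the optimal exponent is, for every $R>0$ and $0<\epsilon<1$,*

$$
\sup_{P_{U|X}:\,I(U;X|Y)<R}\ \min\{D_U(Q),\ d_Q(P)+R-I(U;X|Y)\}. \tag{13}
$$

*Proof.* Feasibility is Proposition 1. For unfeasibility we start from the sets $\mathcal A_n'$ in the proof of Theorem 1 and shrink them until (12) holds.

Write $Q^*=abQ_V$. Since $Q_V$ has the marginals of $P$, we again have $d_{\mathcal Q}=-\mathbb E_P\log[a(X)b(Y)]$, and (11) holds.

Let $M=M_1$ if $X^n\in\mathcal T_X$, and let $M$ be a new symbol otherwise. Under $P^n$, generate $Z^n$ from $Y^n$ through $V^n$. Denote by $p(m)$ and $p(m|z^n)$ the resulting laws of $M$. Under $Q_V^n$, the law of $M$ given $y^n$ is

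$$
q(m|y^n)=\sum_{z^n}V^n(z^n|y^n)\,p(m|z^n).
$$

Given $(M,Y^n)$, the law of $Z^n$ is $V^n(\cdot\,|Y^n)$. Convexity of $t\mapsto1/t$ therefore gives

$$
\mathbb E_P\frac{p(M)}{q(M|Y^n)}\le\mathbb E_P\frac{p(M)}{p(M|Z^n)}\le1.
$$

Put $\lambda_n=4/P^n(\mathcal A_n)=e^{o(n)}$, and let $\mathcal A_n''$ be the part of $\mathcal A_n'$ on which $p(M)\le\lambda_nq(M|Y^n)$. This set is compatible, and Markov's inequality gives $P^n(\mathcal A_n'')\ge P^n(\mathcal A_n)/2$. Membership in it depends only on $(M,Y^n)$, so

$$
\Pi^n(\mathcal A_n'')\le\lambda_nQ_V^n(\mathcal A_n'')\le e^{n(d_{\mathcal Q}+o(1))}(Q^*)^n(\mathcal A_n).
$$

Thus (12) holds for $\mathcal A_n''$, and the proof ends as before. ∎

**Remark 5.** A constant $Z$ gives testing against independence [1], and a function $Z$ of $Y$ gives testing against conditional independence [11]. An erasure channel gives $Q_V=(1-t)P+t\Pi$, for any $P$ and $0\le t\le1$.

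Two positive $2\times2$ tables with the same odds ratio differ by factors $a(x)b(y)$. So (13) solves every positive binary pair $(P,Q)$ in which the odds ratio of $Q$ lies between $1$ and that of $P$. This set of pairs has nonempty interior. Since (13) is no larger than the exponent of [15], that exponent is optimal against every resampled law.

## 7. Collaborative Goodness-of-Fit Testing

Hoeffding's centralized test [6] attains the exponent $E$ against

$$
\mathcal Q_E=\{Q:D(P\|Q)\ge E\}.
$$

We now find the rate needed to match it. Call $U$ *revealing* if each value $u$ determines $X$ or determines $Y$, where the choice may depend on $u$. Put

$$
C_K=\inf\{L(U):U\in\mathscr S_K\text{ is revealing}\}.
$$

**Theorem 3 (Necessary and sufficient conditions for centralized performance).** *Let $0<E\le I(X;Y)$ and $K\le\infty$. The optimal exponent against $\mathcal Q_E$ equals $E$ if and only if*

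$$
R\ge C_K+E.
$$

*Proof.* Since $\Pi\in\mathcal Q_E$, the optimal exponent is $F_K(R)$. It cannot exceed the centralized value $E$.

*Feasibility.* If a marginal of $\mu$ is a point mass, then $\mu$ is the only law with its marginals. By (2), a revealing $U$ therefore has $D_U(Q)=D(P\|Q)$ for all $Q$. Letting $L(U)\to C_K$ gives $F_K(R)\ge E$.

*Unfeasibility.* Suppose that $F_K(R)=E$. Choose $U^{(j)}\in\mathscr S_K$ with

$$
L(U^{(j)})\le R-E+o(1),\qquad D_{U^{(j)}}(\mathcal Q_E)\ge E-o(1),
$$

and with posterior laws converging to some $\rho$.

Let $Q>0$ satisfy $D(P\|Q)=E$. The function $\mu\mapsto D(\mu\|Q)-d_Q(\mu)$ is continuous and nonnegative, and its mean under $U^{(j)}$ is $E-D_{U^{(j)}}(Q)\to0$. So every $\mu\in\operatorname{supp}\rho$ minimizes $D(\cdot\|Q)$ among the laws with its marginals, for every such $Q$.

Suppose that neither marginal of such a $\mu$ is a point mass. Pick $(x,y)\in\operatorname{supp}\mu$, and pick $x'\ne x$ and $y'\ne y$ in the supports of the marginals. The minimizer is positive on these four cells, since otherwise a small move towards $\mu_X\mu_Y$ would lower the divergence. The first-order condition then reads

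$$
\frac{\mu(x,y)\mu(x',y')}{\mu(x,y')\mu(x',y)}=\frac{Q(x,y)Q(x',y')}{Q(x,y')Q(x',y)}. \tag{14}
$$

Take $Q'>0$ with $D(P\|Q')<E$. Let $Q_s$ be obtained by multiplying $Q'(x,y)$ by $e^s$ and normalizing. Since $0<P(x,y)<1$, we have $D(P\|Q_s)\to\infty$ as $s\to\pm\infty$. Hence $D(P\|Q_s)=E$ for one positive and one negative $s$. These give different right-hand sides in (14), a contradiction.

Consequently $\psi(\mu)=\min\{H(\mu_X),H(\mu_Y)\}$ vanishes on $\operatorname{supp}\rho$, and $\mathbb E\,\psi(\mu_{U^{(j)}})\to0$.

If $K=\infty$, append to $U^{(j)}$ the disclosure of the letter with the smaller posterior entropy. The result is revealing, and $L$ grows by at most $\mathbb E\,\psi$. If $K<\infty$, use Lemma 6 to bound the alphabets while preserving $\mathbb E\,\iota$ and $\mathbb E\,\psi$. Both are continuous in the kernels, so a limit point of the kernels is revealing and has $L\le R-E$. In either case $C_K\le R-E$. ∎

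**Remark 6.** One has $I(U;XY)=L(U)+I(X;Y)-I(X;Y|U)$, and $I(X;Y|U)\le\mathbb E\,\psi(\mu_U)$. The same proof therefore shows that the exponent of [8] reaches $E$ against $\mathcal Q_E$ only if $R\ge C_K+I(X;Y)$. For every dependent source, every $K$ and every $0<E<I(X;Y)$, that exponent is strictly suboptimal on an interval of rates.

**Remark 7.** If $P>0$, one message cannot reveal $Y$, so the unidirectional threshold is exactly $H(X|Y)+E$. Interaction can lower it by an arbitrarily large factor.

To see this, let $X$ and $Y$ be independent, each equal to $0$ with probability $1-p$ and otherwise uniform on $m$ further letters. Both conditional entropies are at least $p\log m$. Let $A$ announce whether $X=0$, and let $B$ disclose $Y$ if it is not. This protocol is revealing and has $L\le2\log2+p^2\log m$. Now take $p$ small and $m$ large, and perturb $P$ slightly so that $I(X;Y)>0$.

## 8. Collaborative Hypothesis Testing with Limited Leakage

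Under $H_0$ the verification string uses rate, but its receiver already knows it. Define the *leakage* of a code as

$$
\tfrac1n\big[I(T;X^n|Y^n)+I(T;Y^n|X^n)\big],
$$

computed under $H_0$. Related unidirectional constraints are studied in [16]. With this cost, no assumption on the alternative is needed.

**Theorem 4 (Necessary and sufficient conditions under limited leakage).** *Let $\mathcal Q$ be arbitrary, possibly a single law, and let $K\le\infty$. Among $K$-message codes of any rate, with leakage at most $\Lambda>0$ and $\alpha_n\le\epsilon\in(0,1)$, the optimal Type II exponent is $G_K\big(\Lambda/(1-\epsilon)\big)$.*

The factor $1-\epsilon$ appears because the cost is an average, as in variable-length testing [13].

*Proof.* *Feasibility.* Fix $U$ and $0<\epsilon'<\epsilon$ with $(1-\epsilon')L(U)<\Lambda$. Use the code of Proposition 1 with $h$ the identity. Then $\mathcal B$ is empty and (3) gives the exponent.

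Choose a set of sequences $x^n$ whose probability tends to $\epsilon'$. On this set, node $A$ sends a flag, all later messages are constant, and $H_1$ is declared. Then $\alpha_n\to\epsilon'$.

The unnormalized leakage is $H(T|Y^n)+H(T|X^n)$, and each message contributes only to the term of its receiver. The flag and the check contribute $O(1)$. The bins contribute at most $n(1-\epsilon')(L(U)+O(\eta))+o(n)$. The appended string contributes $o(n)$ by Fano's inequality. For small $\eta$ and large $n$, the leakage is below $\Lambda$.

*Unfeasibility.* Consider codes with Type II error at most $e^{-nE}$ along a sequence of lengths. Append the decision to $T$. This increases the unnormalized leakage by at most $\log2$, and the result is the $P^n$-average of $\iota_n$ over the rectangles of the extended transcript.

Since $\iota_n\ge0$ and the accepted rectangles have total probability at least $1-\epsilon$, the first inequality of Lemma 1(b) gives

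$$
n\,\mathbb E\,\iota(\hat\mu)\le\frac{n\Lambda+\log2}{1-\epsilon}.
$$

Use this in place of (10) in the proof of Proposition 2. We obtain $\rho\in\mathscr R_K$ satisfying (5) and $\int\iota\,d\rho\le\Lambda/(1-\epsilon)$. Lemma 5 then gives $E\le G_K(\Lambda/(1-\epsilon))$. ∎

## Appendix A. Technical Lemmas

**Lemma 3 (Posterior form).** *The identities (2) hold.*

*Proof.* First, $\mathbb E\,\iota(\mu_U)=2I(U;XY)-I(U;X)-I(U;Y)=L(U)$.

Next, write $W(u|x,y)=a_u(x)b_u(y)$. An admissible $\tilde P$ has the form $P_U(u)\gamma_u(x,y)$, where $\gamma_u$ has the marginals of $\mu_u$. Then

$$
D(\tilde P\|QW)=\sum_uP_U(u)\Big[D(\gamma_u\|Q)-\mathbb E_{\gamma_u}\log\frac{a_u(X)b_u(Y)}{P_U(u)}\Big].
$$

The last expectation depends only on the marginals of $\gamma_u$. It therefore equals its value at $\mu_u$, which is $D(\mu_u\|P)$. Minimizing over each $\gamma_u$ gives the claim. ∎

**Lemma 4 (Continuity).** *The map $(Q,\mu)\mapsto d_Q(\mu)$ is lower semicontinuous. For each $c>0$ it is continuous on $\{Q:Q\ge cP\}\times\Delta$.*

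*Proof.* Lower semicontinuity and joint convexity are inherited from the divergence, since the constraints are linear and the simplex is compact. The stated set is a polytope, on which $d_Q(\mu)\le D(\mu\|Q)<\infty$. A finite convex function on a polytope is upper semicontinuous [12, Theorem 10.2]. ∎

**Lemma 5 (From limits to protocols).** *Let $R>0$ and $0\le E<\infty$. Suppose that $\rho\in\mathscr R_K$ satisfies $\int\iota\,d\rho\le R$, and $\int\varphi_Q\,d\rho\ge E$ for all $Q\in\mathcal Q$ with $Q\gg P$. Then for each $\eta>0$ some $U\in\mathscr S_K$ has*

$$
L(U)<R,\qquad L(U)\le\int\iota\,d\rho+\eta,\qquad D_U(\mathcal Q)\ge E-\eta.
$$

*Proof.* Take $U^{(j)}\in\mathscr S_K$ whose posterior laws converge to $\rho$. Define $U$ by an independent choice that $A$ announces in the first message. With probability $s$ nothing more is sent, with probability $t$ the letter $X$ is sent, and otherwise $U^{(j)}$ is run. By (2),

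$$
\begin{aligned}
L(U)&=(1-s-t)L(U^{(j)})+tH(X|Y),\\
D_U(Q)&\ge(1-s-t)D_{U^{(j)}}(Q)+tD(P\|Q).
\end{aligned}
$$

If $D(P\|Q)\ge E/t$, then $D_U(Q)\ge E$, because $D_{U^{(j)}}(Q)\ge0$. All remaining $Q\in\mathcal Q$ satisfy $Q\ge cP$ for one $c>0$. By Lemma 4 their functions $\varphi_Q$ are uniformly bounded and equicontinuous, so $D_{U^{(j)}}(Q)\to\int\varphi_Q\,d\rho$ uniformly over them. Choose $s>0$ small, then $t>0$ small with $tH(X|Y)<sR$, and finally $j$ large. ∎

**Lemma 6 (Cardinality).** *Let $K<\infty$, let $U\in\mathscr S_K$, and let $g_1,\dots,g_q$ be real functions on $\Delta$. Some protocol in $\mathscr S_K$ has the same values $\mathbb E\,g_l(\mu_U)$ and has alphabets of size at most $\max\{|\mathcal X|,|\mathcal Y|\}+q$.*

*Proof.* Work backwards through the protocol tree. Consider a vertex at which $A$ speaks and the posterior of $X$ is $p$. Its children have probabilities $w_j$, posteriors $p_j$ of $X$, and vectors $v_j\in\mathbb R^q$ of conditional expectations of the $g_l$.

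By Carathéodory's theorem, there are weights $w_j'$, supported on at most $|\mathcal X|+q$ children, that give the same average of $(p_j,v_j)$. The kernel $w_j'p_j(x)/p(x)$ realizes these weights and leaves the joint posterior of each retained child unchanged. Vertices at which $B$ speaks are treated in the same way. ∎
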